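\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{Step #1:}}

\begin{document}

\begin{center}
{\bf\LARGE Supremum Consistency of Dirichlet Mixtures\\[4pt] with an Arbitrary Bandwidth Prior}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We prove that Dirichlet process location mixtures are consistent in the supremum metric with no tail condition on the bandwidth prior. For normal, Laplace and other light tailed kernels, in any dimension, Kullback--Leibler support alone gives almost sure uniform consistency on compact sets at every continuous density. On the whole space, consistency holds at every uniformly continuous density in the support whose tails are matched by the base measure. Uniform continuity is necessary, and the tail condition is sharp for normal mixtures on the line. Cauchy kernels are covered under a condition on a fixed bandwidth prior. The proof shows that posterior draws nearly satisfy the likelihood equations, and that the small bandwidth limit of these equations has only the constant solution.
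\end{abstract}

\textsl{Keywords:} Dirichlet process, infinitely divisible kernel, Liouville theorem, uniform continuity.

\section{Introduction}

The theory of Bayesian consistency starts from the Kullback--Leibler support condition
\begin{equation}\label{kl}
\Pi\big(\KL(f_0,f)<\eps\big)>0\quad\text{for all }\eps>0 .
\end{equation}
Here $\Pi$ is a prior on densities on $\R^d$, $\KL(f_0,f)=\int f_0\log(f_0/f)$, and the data $X_1,X_2,\ldots$ are independent with law $P_0$ and density $f_0$. By the theorem of \citet{Sch65}, condition \eqref{kl} makes the posterior $\Pi_n=\Pi(\cdot\mid X_{1:n})$ weakly consistent. Further conditions which give $\mathbb L_1$ consistency were found by \citet{BSW99}, \citet{GGR99} and \citet{Wal04}. For normal mixtures on the line, \citet{BW26} recently showed that these can be dropped, under a logarithmic moment, if either the scale or the mixing distribution has a conditionally conjugate prior. Our subject is the stronger property
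\begin{equation}\label{sup}
\Pi_n\Big(\sup_{x\in\R^d}|f(x)-f_0(x)|>\eps\Big)\to0\quad\text{a.s. }P_0^\infty,\quad\text{for all }\eps>0 .
\end{equation}

Most work on this metric concerns rates at smooth densities. The general theorem of \citet{GN11} gives consistency when the prior concentrates around $f_0$ at a rate faster than $n^{-1/4}$ and is essentially carried by densities that are well approximated by their smoothed versions. In their normal mixture example, $f_0$ is itself a normal mixture. \citet{Scr14} treats mixtures at analytic densities, and \citet{Scr16} states rates at H\"older densities. Both use bandwidth priors that are exponentially small near zero, together with quantitative prior mass bounds. For wavelet and histogram priors, see \citet{Cas14}, \citet{HRS15} and \citet{Nau22}.

\citet{HW22}, following \citet{CW17}, deduce \eqref{sup} from weak consistency by a triangle inequality. Their Theorem 1 concerns supersmooth and ordinary smooth densities with a scale $\sigma$, the examples being normal, Cauchy and Laplace location mixtures. It assumes that the sinc smoothing of $f_0$ at frequency $R$ is within $O(1/R)$ of $f_0$. It also assumes that $\Pi(\sigma<s)\le e^{-ng(s)}$ for all small $s$, where $g(s)\to\infty$ as $s\to0$. Such a prior must change with $n$ unless $\sigma$ is bounded away from zero, and the argument confines the posterior to a fixed range $\sigma\ge\sigma_0$. With a normal kernel, only normal mixtures can be approached from that range.

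We remove the condition on $\sigma$ when the mixing distribution is a Dirichlet process and the kernel has light tails. The prior for $\sigma$ is fixed and arbitrary. The smoothness of $f_0$ is reduced to uniform continuity, which is necessary for \eqref{sup} because every mixture is uniformly continuous. On compact sets nothing else is needed beyond \eqref{kl}. On $\R^d$ we need a moment condition linking $f_0$ to the base measure (Theorem~\ref{main}). For heavy tailed kernels we keep a tail condition on the fixed prior for $\sigma$. Two negative results complete the picture. The moment conditions cannot be weakened (Theorem~\ref{sharp}). And if the prior on the mixing distribution is left arbitrary, then no fixed bandwidth prior with zero in its support guarantees \eqref{sup} (Proposition~\ref{arb}).

Once $\sigma$ may tend to zero, a density can be wrong on a cube of side $\sigma$ at a cost in log likelihood of order $n\sigma^d=o(n)$. Arguments based on \eqref{kl} and exponential tests do not detect such a cost. We therefore compare a posterior draw with local modifications of itself. This shows that the draw satisfies, up to a logarithmic error, the conditions of \citet{Lin83} for a maximum likelihood mixture. We then magnify by $1/\sigma$ and prove that the limiting conditions force a constant density. The scheme of rescaling, compactness and a Liouville theorem is borrowed from elliptic regularity theory; see, for example, \citet{Sim97}.

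Section~\ref{sec:init} gives the assumptions and the tools. Section~\ref{sec:ill} looks at normal mixtures on the line. Section~\ref{sec:gen} contains the main theorem and the negative results, and Section~\ref{sec:disc} discusses what remains open.

\section{Assumptions and Initial Results}\label{sec:init}

We write $|x|$ for the maximum norm on $\R^d$, $B(x,r)=\{y:|y-x|\le r\}$, and $\widehat g$ for the Fourier transform of $g$. Positive constants $c,C$ may change from line to line. The model is
\[
f=k_\sigma*G,\qquad k_\sigma(x)=\sigma^{-d}k(x/\sigma),\qquad k(x)=\prod_{j=1}^d\kappa(x_j).
\]

\begin{definition}\label{def}
Let $\kappa$ be a continuous, positive, even and infinitely divisible density on $\R$. Suppose that it is nonincreasing on $[0,\infty)$ and that $\widehat\kappa(\xi)=O(|\xi|^{-\beta})$ for some $\beta>1$.

\noindent(1) The kernel is light tailed if $\sup_{u\ge0}\kappa(u+v)/\kappa(u)\to0$ as $v\to\infty$.

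\noindent(2) The kernel is heavy tailed if $c\le(1+|u|)^{1+\gamma}\kappa(u)\le C$ for some $\gamma>0$ and all $u$.
\end{definition}

All kernels below are of one of these two types. The normal, Laplace and logistic kernels are light tailed, and the Cauchy and Student kernels are heavy tailed; for their infinite divisibility see \citet{SvH04}. A light tailed kernel decays at least exponentially. We use the envelopes
\[
k^+(x)=\sup_{|t|\le1}k(x+t),\qquad k^-(x)=\inf_{|t|\le1}k(x+t),\qquad k^{[n]}(x)=\inf_{|t|\le1/n}k(x+t).
\]
Each is nonincreasing in every $|x_j|$, and $\sum_{z\in\Z^d}k^+(z)<\infty$.

\medskip\noindent\textbf{Assumption on the prior:} Unless stated otherwise, $G$ is a Dirichlet process with parameter $\alpha H$, where $\alpha>0$ and $H$ is a probability measure whose density $h$ is bounded away from zero on compact sets. Independently, $\sigma$ has an arbitrary law $\pi$ on $(0,\infty)$. The tails of $H$ are measured by the nondecreasing function
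\[
W(r)=\sup_{|\theta|\le r+1}\log\frac1{h(\theta)} .
\]
Since $h$ integrates to one, $W(r)\ge d\log(2r+2)$.

\medskip
We use Schwartz's theorem in the following form, valid for any prior \citep[Chapter 6]{GV17}. Under \eqref{kl}, the posterior mass of each weak neighborhood of $f_0$ tends to one almost surely. Moreover $\Pi_n(\mathcal B_n)\to0$ almost surely if, for some $c>0$ and all large $n$, either $\Pi(\mathcal B_n)\le e^{-cn}$, or there are events $E_n$ with $P_0^n(E_n)\le e^{-cn}$ and $\sup_{\mathcal B_n}P_f^n(E_n^c)\le e^{-cn}$.

The first lemma is the argument of \citet{HW22}, without their assumption on $f_0$. It applies to our mixtures with $\sigma\ge\sigma_0$. It also applies to their two smoothness classes with $\sigma\ge\sigma_0$, where the Fourier transforms have a common integrable bound.

\begin{lemma}\label{equi}
Let $\mathcal F$ be a uniformly equicontinuous class of densities, and let $\Pi_n$ be any sequence of posteriors that is weakly consistent at $f_0$. Suppose that $f_0$ is continuous and $\mathcal K$ is compact, or that $f_0$ is uniformly continuous and $\mathcal K=\R^d$. Then $\Pi_n(f\in\mathcal F:\sup_{\mathcal K}|f-f_0|>\eps)\to0$ for all $\eps>0$.
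\end{lemma}

\begin{proof}
Let $\psi$ be a Lipschitz density supported close to the origin. In
\[
|f-f_0|\le|f-\psi*f|+|\psi*f_0-f_0|+|\psi*(f-f_0)|,
\]
the first two terms are at most $\eps/3$ on $\mathcal K$ if the support is small enough. The last is at most a constant times the bounded Lipschitz distance between $f$ and $f_0$.
\end{proof}

Next, the Dirichlet process by itself excludes very small bandwidths. The stick-breaking truncation in the proof is the device used by \citet{STG13} to build sieves.

\begin{lemma}\label{band}
Under \eqref{kl}, $\Pi_n(n\sigma^d\le M\log n)\to0$ almost surely for every $M>0$.
\end{lemma}

\begin{proof}
Let $\mathcal G_K$ be the set of $G$ whose $K$ largest atoms have total mass at least $9/10$. In the representation of \citet{Set94}, the mass left after $K$ breaks is $e^{-Y/\alpha}$, where $Y$ is gamma with shape $K$. Hence, for $0<\delta\le 1$, $K=\lceil\delta n/\log n\rceil$ and large $n$,
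\begin{equation}\label{stick}
\Pi(G\notin\mathcal G_K)\le(\alpha\log10)^K/K!\le e^{-\delta n/2}.
\end{equation}
Put $u=(M\log n/n)^{1/d}$ and choose $L$ with $\int_{B(0,L)}k\ge9/10$. Let $E_n$ be the event that some $K$ cubes of radius $Lu$ together contain at least half of the sample. If $G\in\mathcal G_K$ and $\sigma\le u$, some such union has $f$-probability at least $0.81$. So $P_f^n(E_n^c)\le e^{-n/6}$ by Hoeffding's inequality.

On $E_n$, for large $n$, there are $K$ observations such that the cubes of radius $2Lu$ around them contain at least $n/4$ of the others. These cubes have total volume at most $2\delta M(4L)^d$. Take $\delta\le1/2$ so small that every set of this volume has $P_0$-probability at most $e^{-12}$. Then $P_0^n(E_n)\le n^K2^ne^{-3n}\le e^{-n}$, and Schwartz's theorem applies.
\end{proof}

The range between these two lemmas is the main difficulty. The next result says that neither adding an atom nor shrinking the mass of a cube can raise the likelihood of a posterior draw by much. It holds for every data set.

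\begin{lemma}\label{moves}
Let $n\ge2$, $1/n\le\sigma^d\le1$, $r\ge0$ and $0<\eta\le1/2$. With posterior probability at least $1-C/n$ given $\sigma$, the following two statements hold, where $C$ depends only on $\alpha$ and $d$. For all $s\in[0,1]$ and $|\theta|\le r$,
\begin{equation}\label{ins}
\sum_{i=1}^n\log\Big(1+s\,\frac{k^{[n]}_\sigma(X_i-\theta)}{f(X_i)}\Big)\le ns+W(r)+C\log n .
\end{equation}
For all cubes $A=\sigma(z+[0,1)^d)$ with $z\in\Z^d$,
\begin{equation}\label{rew}
nG(A)\le(1+\eta)\sum_{i=1}^n\frac{(k_\sigma*G|_A)(X_i)}{f(X_i)}+\frac{2\log n}\eta .
\end{equation}
\end{lemma}

\begin{proof}
Write $\mathcal L(G)=\prod_i(k_\sigma*G)(X_i)$. Let $S$ have density $\alpha(1+s)^{-\alpha-1}$ on $(0,\infty)$ and let $\Theta\sim H$, with $S,\Theta,G$ independent. Under the prior, $G'=(G+S\delta_\Theta)/(1+S)$ has the same law as $G$ \citep{Set94}. So $\E_{S,\Theta}\,\mathcal L(G')/\mathcal L(G)$ has posterior mean one. With posterior probability at least $1-1/n$, therefore,
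\[
\E_{S,\Theta}\Big[(1+S)^{-n}\prod_i\Big(1+S\,\frac{k_\sigma(X_i-\Theta)}{f(X_i)}\Big)\Big]\le n .
\]
Restrict this expectation to $s\le S\le s+1/n$ and $|\Theta-\theta|\le\sigma/n$. That event has probability at least $ce^{-W(r)}n^{-d-2}$, and on it $(1+S)^{-n}\ge e^{-ns-1}$. This gives \eqref{ins} for all $s$ and $\theta$ at once.

For \eqref{rew} we use a simple case of the quasi-invariance studied by \citet{TVY01}. Let $G^A=(G-\eta G|_A)/(1-\eta G(A))$. This map multiplies the odds $G(A)/G(A^c)$ by $1-\eta$ and fixes $G(\cdot\mid A)$ and $G(\cdot\mid A^c)$. Under the prior, the odds are independent of these two measures and have density proportional to $t^{\alpha H(A)-1}(1+t)^{-\alpha}$. Hence the law of $G^A$ is at most $2^\alpha$ times the law of $G$. Also $G(A)\ge1/n$ implies $G^A(A)\ge1/(2n)$. It follows that the posterior mean of $\sum_A1\{G(A)\ge1/n\}\,\mathcal L(G^A)/\mathcal L(G)$ is at most
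\[
2^\alpha\sum_A\Pi_n\big(G(A)\ge1/(2n)\mid\sigma\big)\le2^{\alpha+1}n .
\]
So with posterior probability at least $1-2^{\alpha+1}/n$ we have $\mathcal L(G^A)/\mathcal L(G)\le n^2$ whenever $G(A)\ge1/n$. Let $\rho_i\in[0,1]$ be the summands in \eqref{rew}. By concavity of the logarithm,
\[
\log\frac{\mathcal L(G^A)}{\mathcal L(G)}=\sum_i\log(1-\eta\rho_i)-n\log(1-\eta G(A))\ge\log(1-\eta)\sum_i\rho_i+n\eta G(A).
\]
Since $-\log(1-\eta)\le\eta(1+\eta)$, we get \eqref{rew}. When $G(A)<1/n$ the inequality is trivial.
\end{proof}

To bound the contribution of distant observations to \eqref{rew}, we dominate the tail of the kernel by a few translates of small total weight. Put $q=0$ for a light tailed kernel and $q=d(1+2/\gamma)$ for a heavy tailed one.

\begin{lemma}\label{cover}
For each $\tau\in(0,1)$ there are $L$ and $C$ with the following property. For every $T\ge2$ there are at most $C(\log T)^q$ points $\theta_l$, and weights $s_l\ge0$ with $\sum_ls_l\le\tau$, such that
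\[
k^+(x)\le\sum_ls_l\,k^-(x-\theta_l)\quad\text{whenever }L<|x|\le T .
\]
For a light tailed kernel, the points and weights do not depend on $T$.
\end{lemma}

\begin{proof}
First let $d=1$. For $x>v\ge2$ we have $k^+(x)/k^-(x-v)=\kappa(x-1)/\kappa(x-v+1)$. In the light tailed case this is at most $\tau/2$ when $v$ is large, so we take $L=v$ and the points $\pm v$.

In the heavy tailed case, put $m_j=\lceil j^{2/\gamma}\rceil$ and take $j_0$ with $m_j\le2^j$ for $j\ge j_0$. For $j_0\le j\le\log_2T$, cut each half of $\{2^j<|x|\le2^{j+1}\}$ into $m_j$ equal intervals. On an interval with midpoint $\theta$ we have $k^+(x)\le Cm_j^{-1-\gamma}k^-(x-\theta)$. There are $O((\log T)^{1+2/\gamma})$ midpoints. Their total weight is at most $C\sum_{j\ge j_0}j^{-2}$, which is below $\tau$ for large $j_0$. Take $L=2^{j_0}$.

For general $d$, regard points and weights as a discrete measure. Take the one dimensional measure for $\tau=1/2$ and add a large atom at zero. This gives a measure $\vartheta_1$ for which the domination holds on all of $[-T,T]$, with mass at most some $C_1\ge1$ not depending on $T$. Let $\vartheta_2$ be the one dimensional measure for $\tau/(dC_1^{d-1})$. Now add up the $d$ product measures that have $\vartheta_2$ in one coordinate and $\vartheta_1$ in the others.
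\end{proof}

The last tool is the Liouville theorem. Its hypothesis is the condition of \citet{Lin83}, with Lebesgue measure in place of the data.

\begin{proposition}\label{liou}
Let $\Gamma$ be a measure on $\R^d$ with $\sup_x\Gamma(B(x,1))<\infty$, and let $F=k*\Gamma$. Suppose that $k*(1/F)\le1$ everywhere, with equality $\Gamma$-almost everywhere. Then $F\equiv1$.
\end{proposition}

\begin{proof}
\textbf{Step 1:} \emph{An energy inequality.} The function $F$ is bounded because $\sum_zk^+(z)<\infty$. Choose $L$ with $\int_{B(0,L)}k\ge1/2$. Since $k*(1/F)\le1$, each cube $B(x,L)$ contains a point $y$ with $F(y)\ge1/2$. For a large fixed $L'$, the part of $\Gamma$ outside $B(y,L')$ contributes at most $1/4$ to $F(y)$. So $\Gamma(B(x,L+L'))\ge1/(4k(0))$, and positivity of $k$ gives $F\ge c$.

Put $\nu=\Gamma-dx$, $v=k*\nu=F-1$ and $u=1-1/F=v/F$. Then $k*u$ is nonnegative and vanishes $\Gamma$-almost everywhere. For every $|\nu|$-integrable $w\ge0$, symmetry of $k$ gives
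\[
\int u\;k*(w\nu)\,dx=\int w\,(k*u)\,d\nu=-\int w\,(k*u)\,dx\le0 .
\]
Consequently
\begin{equation}\label{energy}
c\int wv^2\,dx\le\int wuv\,dx\le\int u\,\{wv-k*(w\nu)\}\,dx .
\end{equation}

\step{2} \emph{Factoring the kernel.} By the L\'evy--Khintchine formula,
\[
-\log\widehat\kappa(\xi)=\psi(\xi)+\int_{|y|>1}(1-\cos\xi y)\,\Lambda(dy),\qquad \psi(\xi)=a\xi^2+\int_{|y|\le1}(1-\cos\xi y)\,\Lambda(dy),
\]
with $a\ge0$ and $\Lambda$ a symmetric L\'evy measure. Hence $k=p*Q$, where $\widehat p=e^{-\Psi}$ with $\Psi(\xi)=\sum_j\psi(\xi_j)$, and $Q$ is a symmetric compound Poisson law. As $Q$ is the convolution exponential of a finite signed measure, it has a convolution inverse $Q^{-1}$ of finite total variation.

The Cauchy--Schwarz inequality and $\sin^2\le2(1-\cos)$ give $|\psi'|\le C\psi^{1/2}$, and the higher derivatives of $\psi$ are bounded. So, for a multi-index $j$ of order $|j|_1$,
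\begin{equation}\label{symbol}
|\partial^j\widehat p\,|\le C_j(1+\Psi)^{|j|_1}e^{-\Psi}.
\end{equation}
The right side is integrable, because $e^{-\Psi}\le C\widehat k$ and $\beta>1$. Thus $p$ is a density and each $p_j(y)=y^jp(y)$ is bounded, so $p$ decays faster than any power.

\step{3} \emph{A commutator bound.} For $R\ge1$ let $\|g\|_{[R]}=\sup_z\|g\|_{\mathbb L_2(B(z,R))}$. The function $v_0=p*\nu=Q^{-1}*v$ satisfies $\|v_0\|_{[R]}\le C\|v\|_{[R]}$. Let $\chi$ be smooth and supported in $B(0,2)$, and put
\[
w=\chi((\cdot-z)/R),\qquad w_j=(\partial^j\chi)((\cdot-z)/R),\qquad\Delta_w=wv_0-p*(w\nu).
\]
Constants in this step depend on $\chi$ but not on $z$ or $R$. Apply Plancherel's identity and \eqref{symbol}, splitting the frequencies at $\Psi=R^{1/2}$. On $\{\Psi>R^{1/2}\}$ use $|\widehat{w\nu}|\le CR^d$. This gives
\begin{equation}\label{bern}
\|p_j*(w\nu)\|_2\le CR^{|j|_1/2}\|p*(w\nu)\|_2+CR^de^{-\sqrt R/2}.
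\end{equation}
In $\Delta_w(x)=\int\{w(x)-w(\theta)\}\,p(x-\theta)\,\nu(d\theta)$, expand $w(x)$ around $\theta$ to order $d$:
\[
\Delta_w=\sum_{1\le|j|_1\le d}\frac{R^{-|j|_1}}{j!}\,p_j*(w_j\nu)+\mathcal E .
\]
The Taylor remainder is at most $CR^{-d-1}|x-\theta|^{d+1}$, and it vanishes unless $x$ or $\theta$ lies in $B(z,2R)$. These two cases contribute $O(R^{-d-1}R^{d/2})$ and $O(R^{-d-1}R^d)$ to $\|\mathcal E\|_2$, the second by Minkowski's inequality. With \eqref{bern} applied to each $w_j$, we obtain
\begin{equation}\label{comm}
\|\Delta_w\|_2\le CR^{-1/2}\Big(1+\sum_{1\le|j|_1\le d}\|p*(w_j\nu)\|_2\Big).
\end{equation}
We claim that, for every integer $m\ge0$ and every such $\chi$,
\[
\|p*(w\nu)\|_2\le C_{m,\chi}\big(1+\|v\|_{[R]}+R^{d-m/2}\big).
\]
For $m=0$ this is Minkowski's inequality. The step from $m$ to $m+1$ follows from $\|p*(w\nu)\|_2\le C\|v\|_{[R]}+\|\Delta_w\|_2$, from \eqref{comm}, and from the claim for the functions $\partial^j\chi$. Inserting the case $m=2d$ in \eqref{comm} yields
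\begin{equation}\label{comm2}
\|\Delta_w\|_2\le CR^{-1/2}\big(1+\|v\|_{[R]}\big).
\end{equation}

\step{4} \emph{Conclusion.} Fix $\chi\ge0$ equal to one on $B(0,1)$. We have
\[
wv-k*(w\nu)=\int\{w-w(\cdot-y)\}\,v_0(\cdot-y)\,Q(dy)+Q*\Delta_w .
\]
The function $w-w(\cdot-y)$ is bounded by $C\min(1,|y|/R)$ and is supported on two cubes of radius $2R$. Since $|u|\le C|v|$, the integral of $u$ against the first term is at most $C\|v\|_{[R]}^2\int\min(1,|y|/R)\,Q(dy)$.

The integral of $u$ against the second term equals $\int(Q*u)\Delta_w$. The part over $B(z,3R)$ is at most $C\|v\|_{[R]}\|\Delta_w\|_2$. Outside that cube $\Delta_w=-p*(w\nu)$, so the remaining part is at most $CR^d\int_{|y|\ge R}p$, which tends to zero. Now \eqref{energy} and \eqref{comm2}, with a supremum over $z$, give
\[
\|v\|_{[R]}^2\le o(1)\big(1+\|v\|_{[R]}^2\big)\quad\text{as }R\to\infty .
\]
Hence $\|v\|_{[R]}\to0$. This quantity is nondecreasing in $R$ and $v$ is continuous, so $v\equiv0$.
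\end{proof}

\section{Illustration}\label{sec:ill}

Consider normal mixtures on the line, so that $d=1$ and $k=\phi$ is the standard normal density. Here the Liouville theorem has a short proof, and the conditions for consistency become explicit.

\step{1} Take $w(x)=e^{-|x|/R}$ in \eqref{energy}, with $R\ge1$. From $|w(\theta)-w(x)|\le R^{-1}w(x)e^{|x-\theta|}$ we get $|wv-\phi*(w\nu)|\le Cw/R$. Therefore
\[
\int wv^2\le\frac CR\int w|v|\le\frac CR\,(2R)^{1/2}\Big(\int wv^2\Big)^{1/2}.
\]
So $\int wv^2\le C/R$, and $v=0$. In dimension $d$ this calculation gives only the bound $CR^{d-2}$, which is why Proposition~\ref{liou} needs the commutator estimate.

\step{2} Condition \eqref{kl} holds if zero is in the support of $\pi$ and $f_0$ is bounded and continuous with finite variance. The argument is of the standard kind in \citet{WG08}. Let $g=(1-a)f_0+ag_1$, where $g_1$ is the Cauchy density and $0<a<1$. For $\sigma\le1$ we have $\phi_\sigma*g\ge cag_1$, so Fatou's lemma gives
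\[
\limsup_{\sigma\to0}\KL(f_0,\phi_\sigma*g)\le-\log(1-a).
\]
Fix $\sigma$ and let $G$ tend weakly to the law with density $g$. Then $\phi_\sigma*G\to\phi_\sigma*g$ pointwise, and eventually $(\phi_\sigma*G)(x)\ge c\phi_\sigma(|x|+1)$. By Fatou's lemma again, $\limsup\KL(f_0,\phi_\sigma*G)\le\KL(f_0,\phi_\sigma*g)$. The Dirichlet process charges every weak neighborhood, so \eqref{kl} follows on integrating over $\sigma$.

\step{3} For a normal base measure $W(r)$ has order $1+r^2$, and for a Cauchy base measure it has order $\log(2+r)$. Combining Step 2 with Theorem~\ref{main} below, we find that \eqref{sup} holds at every uniformly continuous $f_0$ in each of the following cases.
\begin{center}
\begin{tabular}{lll}
\hline
Base measure & Prior for $\sigma$ & Tails of $f_0$\\
\hline
Cauchy & any, with $0$ in its support & finite variance\\
normal & any, with $0$ in its support & $\E\,e^{tX_1^2}<\infty$ for some $t>0$\\
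normal & $\sigma^{-2}$ gamma & finite variance\\
\hline
\end{tabular}
\end{center}
The first two rows allow uniform, half-Cauchy and log-normal priors for $\sigma$. The third is the familiar normal and inverse gamma specification.

\section{General Theory}\label{sec:gen}

We now return to general $d$ and to the kernels of Definition~\ref{def}. Two cases of the theorem use the condition
\begin{equation}\label{tail}
\pi(\sigma<s)\le\exp(-cs^{-b})\quad\text{for some }c>0,\ b>d\text{ and all small }s .
\end{equation}

\begin{theorem}\label{main}
Assume the support condition \eqref{kl}.

\noindent(1) (Compact sets) Let the kernel be light tailed, $\pi$ arbitrary and $f_0$ continuous. Then, for every compact $\mathcal K$ and every $\eps>0$,
\[
\Pi_n\Big(\sup_{x\in\mathcal K}|f(x)-f_0(x)|>\eps\Big)\to0\quad\text{a.s. }P_0^\infty .
\]

\noindent(2) (Whole space) Let $f_0$ be uniformly continuous. The same conclusion holds with $\mathcal K=\R^d$ in each of the following cases:
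\begin{itemize}
\item[(a)] the kernel is light tailed, $\pi$ is arbitrary, and $\E\,e^{tW(|X_1|)}<\infty$ for some $t>0$;
\item[(b)] the kernel is light tailed, $\pi$ satisfies \eqref{tail}, and $\E\,W(|X_1|)^{d/(b-d)}<\infty$;
\item[(c)] the kernel is heavy tailed, $\pi$ satisfies \eqref{tail}, and $\E\,e^{tW(|X_1|)}<\infty$ for some $t>0$.
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{Step 1:} \emph{Fixing the data.} Let $\mathbb P_n$ be the empirical measure. Almost surely, for all large $n$ and all axis-parallel boxes $B$,
\begin{equation}\label{box}
|\mathbb P_n(B)-P_0(B)|\le C\Big(\sqrt{P_0(B)\log n/n}+\log n/n\Big).
\end{equation}
Indeed, the marginal quantiles of levels $l/n$ define at most $(n+1)^{2d}$ boxes, and \eqref{box} holds for these by Bernstein's inequality and the Borel--Cantelli lemma. Every other box lies between two of them whose probabilities differ by at most $2d/n$.

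Fix a data sequence for which \eqref{box}, weak consistency, Lemma~\ref{band} and the almost sure statements below all hold. We choose numbers $\sigma_n$ and $r_n$, which may depend on this sequence. In part (2) we call $X_i$ \emph{retained} if $|X_i|\le r_n$. In part (1) all observations are retained. Let $N_n$ count the $i\le n$ for which $X_i$ is not retained, and put $\ell_n=\{\log(n+nr_n)\}^q$. The choice will satisfy
\begin{equation}\label{choice}
\Pi_n(\sigma<\sigma_n)\to0,\qquad e_n:=\frac{\{W(r_n)+\log n\}\,\ell_n+N_n}{n\sigma_n^d}\to0 .
\end{equation}

In (1) and (2a), take $\sigma_n^d=M_n\log n/n$. By Lemma~\ref{band}, the first requirement holds if $M_n\to\infty$ slowly enough. In (2b) and (2c), take $\sigma_n=n^{-1/b}$, so that $\pi(\sigma<\sigma_n)\le e^{-cn}$ and Schwartz's theorem gives the first requirement.

In (1), take $r_n=r$ with $\mathcal K\subset B(0,r-2)$. In (2a) and (2c), take $r_n=\max_{i\le n}|X_i|$. The Borel--Cantelli lemma gives $W(r_n)=O(\log n)$, and hence $\log(1+r_n)=O(\log n)$. In these three cases $N_n=0$ and $e_n\to0$.

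In (2b), put $Y_i=W(|X_i|)$, $a=d/(b-d)$ and $t_n=n\sigma_n^d$, so that $t_n^{1+a}=n$. For each $\delta>0$, the strong law gives
\[
\#\{i\le n:Y_i>\delta t_n\}\le(\delta t_n)^{-a}\sum_{i\le n}Y_i^a\,1\{Y_i>\delta t_n\}=o(t_n).
\]
This remains true for some $\delta_n\to0$. Let $r_n$ be the largest $|X_i|$ with $i\le n$ and $Y_i\le\delta_nt_n$. Then $W(r_n)$, $N_n$ and $\log n$ are all $o(t_n)$, so again $e_n\to0$.

\step{2} \emph{Rescaling.} Put $\eta_n=\min(1/2,\sqrt{e_n})$. Call $(G,\sigma)$ \emph{$n$-regular} if $\sigma_n\le\sigma\le1$ and \eqref{ins} and \eqref{rew} hold with $r=r_n$ and $\eta=\eta_n$. By \eqref{choice} and Lemma~\ref{moves}, the posterior probability of $n$-regularity tends to one. Lemma~\ref{equi} deals with $\sigma\ge\sigma_0$ for every $\sigma_0>0$. So it suffices to find $\sigma_0>0$ and $n_0$ such that $\sup_{\mathcal K}|f-f_0|\le\eps$ for all $n$-regular pairs with $n\ge n_0$ and $\sigma\le\sigma_0$.

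Suppose there are none. Then, along a subsequence of $n$, there are $n$-regular pairs $(G,\sigma)$ with $\sigma\to0$, and points $x_n^*\in\mathcal K$, such that
\begin{equation}\label{contra}
|f(x_n^*)-f_0(x_n^*)|>\eps .
\end{equation}
Choose $x_n\in\sigma\Z^d$ within $\sigma$ of $x_n^*$. We may assume that $f_0(x_n)\to\lambda\in[0,\infty)$. Define
\[
\Gamma_n(B)=\frac{G(x_n+\sigma B)}{\sigma^d},\qquad\mu_n(B)=\frac{\#\{i\le n:X_i\text{ retained},\ X_i\in x_n+\sigma B\}}{n\sigma^d},
\]
and $F_n=k*\Gamma_n$, so that $F_n(y)=f(x_n+\sigma y)$. By \eqref{box} and \eqref{choice}, $\mu_n(B)\to\lambda\,\mathrm{vol}(B)$ for every bounded box $B$.

For $z\in\Z^d$, let $\Gamma_{n,z}$ be the restriction of $\Gamma_n$ to $z+[0,1)^d$. Let $m_{n,z}\le\sigma^{-d}$ be its mass, and put $\rho_{n,z}=(k*\Gamma_{n,z})/F_n\in[0,1]$. Dividing \eqref{ins} and \eqref{rew} by $n\sigma^d$ gives
\begin{gather}
\int\log\Big(1+s\,\frac{k^{[n]}(y-\theta)}{F_n(y)}\Big)\mu_n(dy)\le s+Ce_n/\ell_n,\qquad0\le s\le\sigma^{-d},\label{ins2}\\
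m_{n,z}\le(1+\eta_n)\int\rho_{n,z}\,d\mu_n+o(1),\qquad\text{uniformly in }z.\label{rew2}
\end{gather}
Here \eqref{ins2} holds for $\theta$ in the cube $D_n=\{\theta:|x_n+\sigma\theta|\le r_n\}$. In part (2) it holds for all $\theta\in\R^d$. The reason is that $\mu_n$ is then carried by $D_n$, and projecting $\theta$ coordinatewise onto $D_n$ can only increase the left side.

\step{3} \emph{Bounding the local masses.} Let $Z_n=\{z\in\Z^d:|z|\le1/\sigma\}$ in part (1), and $Z_n=\Z^d$ in part (2). Fix $\tau\in(0,1)$, take $L$ from Lemma~\ref{cover}, and let $z\in Z_n$.

In part (1), put $z'=z$. The points $\theta_l$ of Lemma~\ref{cover} are then fixed, and $z'+\theta_l\in D_n$ for large $n$. In part (2), let $z'$ be the coordinatewise projection of $z$ onto $D_n+B(0,L+1)$, and apply the lemma with $T=2nr_n+L+2$. For $y\in D_n$ with $|y-z|>L$, we then have $L<|y-z'|\le T$ and $k^+(y-z)\le k^+(y-z')$. In both parts there are $O(\ell_n)$ points, and
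\[
\rho_{n,z}(y)\le\sum_lm_{n,z}s_l\,\frac{k^{[n]}(y-z'-\theta_l)}{F_n(y)}
\]
for $\mu_n$-almost every $y$ with $|y-z|>L$. Now use $\rho\le2\log(1+\rho)$ on $[0,1]$, the subadditivity of $t\mapsto\log(1+t)$, and \eqref{ins2} with $s=m_{n,z}s_l$. We obtain
\[
\int_{|y-z|>L}\rho_{n,z}\,d\mu_n\le2\tau m_{n,z}+O(e_n).
\]
With \eqref{rew2} this gives, uniformly in $z\in Z_n$,
\begin{equation}\label{local}
m_{n,z}\le(1+\eta_n)\Big(\int_{B(z,L)}\rho_{n,z}\,d\mu_n+2\tau m_{n,z}\Big)+o(1).
\end{equation}
For $\tau=1/8$ and the corresponding $L$, it follows that
\begin{equation}\label{mass}
m_{n,z}\le3\mu_n(B(z,L))+o(1).
\end{equation}
By \eqref{box}, the masses $m_{n,z}$ with $z\in Z_n$ are therefore bounded by a constant for large $n$.

\step{4} \emph{Passing to the limit.} Along a further subsequence, each $\Gamma_{n,z}$ converges weakly to a measure $\Gamma^z$ on $z+[0,1]^d$. Put $\Gamma=\sum_z\Gamma^z$ and $F=k*\Gamma$. Then $\sup_x\Gamma(B(x,1))<\infty$. The uniform bound on the masses and the summability of $k^+$ show that $F_n\to F$ uniformly on compact sets. In part (1) this also uses that the cubes with $z\notin Z_n$ contribute at most $\sigma^{-d}\sup_{|y|\ge1/(2\sigma)}k(y)$, which tends to zero for a light tailed kernel.

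We show that $F\equiv\lambda$. If $\lambda=0$, then \eqref{mass} gives $\Gamma=0$. Suppose $\lambda>0$, and fix $\theta\in\R^d$ and $s>0$. In \eqref{ins2}, restrict the integral to a bounded box and replace $F_n$ by $F_n+\delta$ with $\delta>0$. Let $n\to\infty$, then let $\delta\downarrow0$ and let the box increase to $\R^d$. This gives
\[
\lambda\int\log\Big(1+s\,\frac{k(y-\theta)}{F(y)}\Big)dy\le s .
\]
Dividing by $s$ and letting $s\downarrow0$, Fatou's lemma yields $\lambda\,k*(1/F)\le1$ everywhere. In particular $\Gamma\ne0$, so $F$ is positive and continuous, and $\rho_{n,z}\to(k*\Gamma^z)/F$ uniformly on compact sets. Let $n\to\infty$ and then $\tau\downarrow0$ in \eqref{local}:
\[
\Gamma^z(\R^d)\le\lambda\int\frac{k*\Gamma^z}F\,dy=\int\lambda\,k*(1/F)\,d\Gamma^z .
\]
Hence $\lambda\,k*(1/F)=1$ holds $\Gamma$-almost everywhere. Proposition~\ref{liou}, applied to $\Gamma/\lambda$, gives $F\equiv\lambda$.

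Since $|x_n^*-x_n|\le\sigma$, both $f(x_n^*)$ and $f_0(x_n^*)$ tend to $\lambda$. This contradicts \eqref{contra}.
\end{proof}

We next show that the moment conditions are sharp. Take normal mixtures on the line with $H=N(0,1)$, and let $\sigma^{-b}$ have a gamma distribution. For $b=1$, Theorem~\ref{main} asks for $\E\,e^{tX_1^2}<\infty$. For $b>1$, it asks for $\E|X_1|^{2/(b-1)}<\infty$.

\begin{theorem}\label{sharp}
Consider this prior with $1\le b<2$. Let $\Omega$ be a nondecreasing function on $[0,\infty)$ with $\Omega(x)\ge1+x^2$. Suppose that, as $x\to\infty$,
\[
\log\Omega(x)=o(x^2)\ \text{ if }b=1,\qquad\Omega(x)=o(x^{2/(b-1)})\ \text{ if }b>1 .
\]
Let $\mathcal D$ be the complete metric space of uniformly continuous densities with finite norm $\|g\|_*=\|g\|_\infty+\int\Omega(|x|)|g(x)|\,dx$. Every $f_0\in\mathcal D$ satisfies \eqref{kl}. But for all $f_0$ in a dense $G_\delta$ subset of $\mathcal D$,
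\begin{equation}\label{blow}
\liminf_{n\to\infty}\Pi_n(\|f\|_\infty\le M)=0\quad\text{for every }M,\quad\text{a.s. }P_0^\infty .
\end{equation}
\end{theorem}

At these densities the posterior is uniformly consistent on compact sets, by Theorem~\ref{main}. For $b>1$ it is also $\mathbb L_1$ consistent, by Theorem 3 of \citet{BW26}. The failure occurs far out, where a second atom is so costly that a wide, low bump is fitted by one narrow, tall component. The use of Baire category to prove generic inconsistency goes back to \citet{Fre65}.

\begin{proof}
Condition \eqref{kl} was checked in Section~\ref{sec:ill}. Let $\mathcal U_j$ be the set of $g\in\mathcal D$ such that $\E_g\Pi_n(\|f\|_\infty\le j)<2^{-j}$ for some $n\ge j$. This set is open, because the expectation is $\mathbb L_1$-continuous in $g$. Summing over $j$ shows that \eqref{blow} holds on $\bigcap_j\mathcal U_j$. By Baire's theorem it remains to prove that each $\mathcal U_j$ is dense.

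Continuous densities with compact support are dense in $\mathcal D$. Fix one, say $g$ with support in $[-r,r]$, and fix $j$ and $\eps\in(0,1)$. Put $t_n=\log n$ if $b=1$ and $t_n=n^{1-1/b}$ if $b>1$, and let $u_n=t_n/n$. Constants $M_1,M_2,M_3$ will be chosen in that order. Put $x_n=(M_3t_n)^{1/2}$ and
\[
\bar g_n(x)=g(x)\Big(1+\eps\cos\frac x{M_1u_n}\Big),\qquad g_n(x)\propto\bar g_n(x)+\eps\Big(1-\frac{|x-x_n|}{M_2u_n}\Big)_+ .
\]
The normalizing constant tends to one, by the Riemann--Lebesgue lemma. The hypothesis on $\Omega$ gives $u_n\Omega(x_n+1)\to0$, so $\limsup\|g_n-g\|_*\le\eps(\|g\|_*+1)$. It is thus enough to show that $\Pi_n(\|f\|_\infty\le j)\to0$ in probability when the $n$ observations are drawn from $g_n$. The number $N$ of observations in the bump at $x_n$ satisfies $N/t_n\to\eps M_2$ in probability.

\step{1} \emph{The marginal likelihood.} Put $\zeta=\eps^2/200$. We show that, for a large $M_1$ and any $M_2,M_3$, with probability tending to one,
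\begin{equation}\label{evid}
\int\prod_i\frac{f(X_i)}{g_n(X_i)}\,d\Pi\ge e^{-\zeta n}.
\end{equation}
Let $a,\delta>0$ and $U=[-r-1,r+1]$, with length $|U|$. Cut $U$ into $m\le C/(\delta^2M_1u_n)$ equal intervals $I_1,\ldots,I_m$ of length at most $\delta^2M_1u_n$. Put $I_0=[x_n-u_n,x_n+u_n]$, $p_0=0$, and $p_l=\int_{I_l}(\bar g_n+a)$ for $l\ge1$. Consider the event
\begin{equation}\label{event}
\delta M_1u_n\le\sigma\le2\delta M_1u_n,\qquad G(I_l)\ge\frac{p_l+1/n}{1+2a|U|}\quad(0\le l\le m).
\end{equation}
If $2\sqrt\delta\,\|g\|_\infty<a$ and $n$ is large, then $\bar g_n(\theta)+a\ge\bar g_n(x)$ whenever $|\theta-x|\le\sigma/\sqrt\delta$. So on \eqref{event}, for $|x|\le r$,
\[
(1+2a|U|)f(x)\ge\int_U(\bar g_n(\theta)+a)\,\phi_\sigma(|x-\theta|+\delta\sigma)\,d\theta\ge\bar g_n(x)\int_{|y|\le\delta^{-1/2}}\phi(|y|+\delta)\,dy .
\]
Choose $a$ and then $\delta$, independently of $M_1$, so that $f\ge e^{-\zeta/3}g_n$ on $[-r,r]$ for large $n$. On the bump, the mass in $I_0$ gives $f\ge1/n$ for large $n$, while $g_n\le2$. So the $N$ observations there contribute at least $(2n)^{-N}=e^{-o_P(n)}$.

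To bound the prior probability of \eqref{event}, write the masses of $I_0,\ldots,I_m$ and of the remaining set as normalized independent gamma variables $Y_0,\ldots,Y_m,Y'$. Since $m=o(n)$, the conditions on $G$ hold for large $n$ if $Y'\le1/n$ and $Y_l\in[p_l+1/n,p_l+2/n]$ for every $l$. The first of these events has probability at least $cn^{-\alpha}$. The event for $Y_l$ has probability at least $cH(I_l)/n$, which is at least $n^{-3}$ for $l\ge1$ and is $e^{-O(t_n)}$ for $l=0$. The condition on $\sigma$ has probability at least $\exp\{-C(\delta M_1u_n)^{-b}\}$. For large $n$ we have $u_n^{-b}\le n$ and $\log n\le t_n$. So \eqref{event} has prior probability at least
\[
\exp\{-Cn/(\delta^2M_1)-Cn/(\delta M_1)^b-o(n)\}.
\]
This exceeds $e^{-\zeta n/3}$ when $M_1$ is large, and \eqref{evid} follows.

\step{2} \emph{The bandwidth.} The mean of $\cos(X/(M_1u_n))$ under $g_n$ tends to $\eps/2$. Under a mixture with $\sigma>C_1u_n$ it is at most $\exp\{-C_1^2/(2M_1^2)\}$, which is below $\eps/8$ for a large $C_1$. So the sample mean exceeds $\eps/4$ with probability tending to one under $g_n$. Under each such mixture this has probability at most $e^{-n\eps^2/128}$, by Hoeffding's inequality. Fubini's theorem and \eqref{evid} give $\Pi_n(\sigma>C_1u_n)\to0$ in probability.

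For a small $c_1>0$ and large $n$, the set $\{\sigma<c_1u_n,\ \|f\|_\infty\le j\}$ has prior probability at most $e^{-n/2}$. If $b>1$, this follows from the gamma tail. If $b=1$, it follows from \eqref{stick} with $K=\lceil n/\log n\rceil$, because $G\in\mathcal G_K$ implies $\|f\|_\infty\ge0.9\,\phi(0)/(K\sigma)$. By \eqref{evid}, the posterior mass of this set also tends to zero. We may therefore condition on $\sigma\in[c_1u_n,C_1u_n]$, where $c_1$ and $C_1$ do not depend on $M_2$ or $M_3$. The estimates below are uniform in this range.

\step{3} \emph{The bump forms one cluster.} Introduce the latent locations $\theta_1,\ldots,\theta_n$ of the observations. Given the others, $\theta_i$ has posterior law proportional to $\phi_\sigma(X_i-\theta)(\alpha H+\sum_{l\ne i}\delta_{\theta_l})(d\theta)$. Hence $|\theta_i-X_i|>1/2$ has posterior probability at most
\[
\frac{(\alpha+n)\,\phi_\sigma(1/2)}{\alpha\,(\phi_\sigma*h)(X_i)}\le\exp\{O(t_n)-cu_n^{-2}\}=o(1/n).
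\]
So, with posterior probability tending to one, the $N$ locations belonging to the bump lie in $I=[x_n-1,x_n+1]$ and all the others lie outside $I$.

Condition on the other locations, lying outside $I$, and put $a_I=\alpha H(I)$. On $I^N$, the law of the bump locations is proportional to their likelihood times the P\'olya urn measure $\prod_{i\le N}(\alpha H+\sum_{l<i}\delta_{\theta_l})(d\theta_i)$, where we number the bump observations first. Configurations with at least two distinct values have urn mass
\[
a_I(a_I+1)\cdots(a_I+N-1)-a_I(N-1)!\le2Na_I^2\,(N-1)!
\]
once $Na_I\le1$, and likelihood at most $\phi_\sigma(0)^N$. Configurations with a single value within $\sigma$ of $x_n$ have urn mass $\alpha H([x_n-\sigma,x_n+\sigma])\,(N-1)!$, and likelihood at least $\phi_\sigma(0)^N\exp\{-N(M_2/c_1+1)^2/2\}$. Moreover
\[
a_I=e^{-(1+o(1))M_3t_n/2},\qquad H([x_n-\sigma,x_n+\sigma])\ge n^{-1}e^{-(1+o(1))M_3t_n/2}.
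\]
When $N\le2\eps M_2t_n$, configurations of the first kind therefore have conditional probability at most
\[
\exp\big[t_n\{-M_3/2+1+\eps M_2(M_2/c_1+1)^2+o(1)\}\big].
\]
Given $M_2$, choose $M_3$ so that this tends to zero.

The bump observations thus share one location with posterior probability tending to one. Given all the locations, $G$ is a Dirichlet process with parameter $\alpha H+\sum_i\delta_{\theta_i}$. The weight of the shared atom is $\mathrm{Beta}(N,n-N+\alpha)$, and it exceeds $N/(2n)$ with probability tending to one. When also $N\ge\eps M_2t_n/2$, we get
\[
\|f\|_\infty\ge\frac{\phi(0)N}{2n\sigma}\ge\frac{\phi(0)\,\eps M_2}{4C_1}.
\]
This exceeds $j$ if $M_2$ is large, which completes the proof.
\end{proof}

Finally, Theorem~\ref{main} cannot hold for every prior on $G$, however small $\pi$ is near zero.

\begin{proposition}\label{arb}
Let $d=1$, $k=\phi$ and $f_0(x)=(1-|x|)_+$. For every $\pi$ with zero in its support, there is a prior on $G$, independent of $\sigma$, for which both \eqref{kl} and \eqref{blow} hold.
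\end{proposition}

\begin{proof}
The prior will give positive weight to each $G_i=(1-1/i)P_0+\delta_3/i$, $i\ge2$. For $\sigma\le1$ we have $\phi_\sigma*f_0\ge cf_0$, so $\KL(f_0,\phi_\sigma*f_0)\to0$ as $\sigma\to0$. This gives \eqref{kl}.

Given $G=G_i$, the likelihood of $\sigma$ is proportional to $\prod_lg_\sigma(X_l)$, where
\[
g_\sigma=\{\phi_\sigma*f_0+\phi_\sigma(\cdot-3)/(i-1)\}\,1_{[-1,1]} .
\]
For a standard normal $Z$, we have $\int g_\sigma\le P(\sigma|Z|\le2)+P(\sigma|Z|\ge2)=1$. Complete $g_\sigma$ to a density by spreading the missing mass uniformly over $(1,2]$. This family has $f_0$ in its Kullback--Leibler support, so its posterior is weakly consistent. If $\sigma$ converges to a point of $(0,\infty]$, then $g_\sigma$ converges uniformly on $[-1,1]$ to a smooth function, which cannot be $f_0$. Hence $\Pi_n(\sigma<s\mid G=G_i)\to1$ almost surely for every $s>0$.

Since $f(3)\ge\phi(0)/(i\sigma)$, we can choose $n_2<n_3<\cdots$ such that
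\[
\sum_{i=2}^j\E\,\Pi_{n_j}(\|f\|_\infty\le j\mid G=G_i)\le2^{-j}.
\]
This choice does not involve the prior weights. Give $G_2$ weight proportional to one, and give $G_{j+1}$ weight proportional to $4^{-n_j}$ for $j\ge2$. As $G_i\le2G_2$, the marginal likelihood of $G_i$ is at most $2^n$ times that of $G_2$. So $\Pi_{n_j}(G\notin\{G_2,\ldots,G_j\})\le2^{1-n_j}$. Therefore $\sum_j\E\,\Pi_{n_j}(\|f\|_\infty\le j)<\infty$, which proves \eqref{blow}.
\end{proof}

\section{Discussion}\label{sec:disc}

The argument divides the bandwidths into three ranges. Weak convergence handles $\sigma\ge\sigma_0$, as in \citet{HW22}. The Dirichlet process has too few large atoms to use bandwidths with $n\sigma^d=O(\log n)$. In between, a posterior draw nearly solves the likelihood equations, and after magnification these become
\[
\lambda\,k*(1/F)\le1,\qquad\text{with equality on the support of the mixing measure}.
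\]
Their only solution is $F\equiv\lambda$, the local value of $f_0$. The resulting requirement $n\sigma^d/\log n\to\infty$ is the classical one for uniform consistency of kernel estimators. Here the posterior meets it with no help from the prior for $\sigma$.

Some questions remain. We do not know whether \eqref{tail} can be dropped for heavy tailed kernels. The obstacle is the factor $(\log T)^q$ in Lemma~\ref{cover}. Proposition~\ref{arb} shows that some property of the mixing prior is needed, and the proof of Theorem~\ref{main} uses the Dirichlet process only through Lemmas~\ref{band} and~\ref{moves}. It would be useful to know which other random measures satisfy them. Lastly, the compactness argument gives consistency but no rate of convergence.

\begin{thebibliography}{99}\small

\bibitem[Bariletto and Walker(2026)]{BW26}
N. Bariletto and S. G. Walker. Posterior consistency of infinite Gaussian mixtures with Kullback--Leibler support. arXiv:2612.37389, 2026.

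\bibitem[Barron et al.(1999)]{BSW99}
A. Barron, M. J. Schervish and L. Wasserman. The consistency of posterior distributions in nonparametric problems. \emph{Ann. Statist.}, 27:536--561, 1999.

\bibitem[Castillo(2014)]{Cas14}
I. Castillo. On Bayesian supremum norm contraction rates. \emph{Ann. Statist.}, 42:2058--2091, 2014.

\bibitem[Chae and Walker(2017)]{CW17}
M. Chae and S. G. Walker. A novel approach to Bayesian consistency. \emph{Electron. J. Stat.}, 11:4723--4745, 2017.

\bibitem[Freedman(1965)]{Fre65}
D. A. Freedman. On the asymptotic behavior of Bayes estimates in the discrete case II. \emph{Ann. Math. Statist.}, 36:454--456, 1965.

\bibitem[Ghosal et al.(1999)]{GGR99}
S. Ghosal, J. K. Ghosh and R. V. Ramamoorthi. Posterior consistency of Dirichlet mixtures in density estimation. \emph{Ann. Statist.}, 27:143--158, 1999.

\bibitem[Ghosal and van der Vaart(2017)]{GV17}
S. Ghosal and A. van der Vaart. \emph{Fundamentals of Nonparametric Bayesian Inference}. Cambridge University Press, 2017.

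\bibitem[Gin\'e and Nickl(2011)]{GN11}
E. Gin\'e and R. Nickl. Rates of contraction for posterior distributions in $L^r$-metrics, $1\le r\le\infty$. \emph{Ann. Statist.}, 39:2883--2911, 2011.

\bibitem[Ho and Walker(2022)]{HW22}
N. Ho and S. G. Walker. Bayesian consistency with the supremum metric. arXiv:2201.03447, January 2022 (the version discussed here). A later version appeared in \emph{Statist. Sinica}, 34:1281--1297, 2024.

\bibitem[Hoffmann et al.(2015)]{HRS15}
M. Hoffmann, J. Rousseau and J. Schmidt-Hieber. On adaptive posterior concentration rates. \emph{Ann. Statist.}, 43:2259--2295, 2015.

\bibitem[Lindsay(1983)]{Lin83}
B. G. Lindsay. The geometry of mixture likelihoods: a general theory. \emph{Ann. Statist.}, 11:86--94, 1983.

\bibitem[Naulet(2022)]{Nau22}
Z. Naulet. Adaptive Bayesian density estimation in sup-norm. \emph{Bernoulli}, 28:1284--1308, 2022.

\bibitem[Schwartz(1965)]{Sch65}
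L. Schwartz. On Bayes procedures. \emph{Z. Wahrsch. Verw. Gebiete}, 4:10--26, 1965.

\bibitem[Scricciolo(2014)]{Scr14}
C. Scricciolo. Adaptive Bayesian density estimation in $L^p$-metrics with Pitman--Yor or normalized inverse-Gaussian process kernel mixtures. \emph{Bayesian Anal.}, 9:475--520, 2014.

\bibitem[Scricciolo(2016)]{Scr16}
C. Scricciolo. Sharp sup-norm Bayesian curve estimation. arXiv:1603.06408, 2016.

\bibitem[Sethuraman(1994)]{Set94}
J. Sethuraman. A constructive definition of Dirichlet priors. \emph{Statist. Sinica}, 4:639--650, 1994.

\bibitem[Shen et al.(2013)]{STG13}
W. Shen, S. T. Tokdar and S. Ghosal. Adaptive Bayesian multivariate density estimation with Dirichlet mixtures. \emph{Biometrika}, 100:623--640, 2013.

\bibitem[Simon(1997)]{Sim97}
L. Simon. Schauder estimates by scaling. \emph{Calc. Var. Partial Differential Equations}, 5:391--407, 1997.

\bibitem[Steutel and van Harn(2004)]{SvH04}
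F. W. Steutel and K. van Harn. \emph{Infinite Divisibility of Probability Distributions on the Real Line}. Marcel Dekker, 2004.

\bibitem[Tsilevich et al.(2001)]{TVY01}
N. Tsilevich, A. Vershik and M. Yor. An infinite-dimensional analogue of the Lebesgue measure and distinguished properties of the gamma process. \emph{J. Funct. Anal.}, 185:274--296, 2001.

\bibitem[Walker(2004)]{Wal04}
S. G. Walker. New approaches to Bayesian consistency. \emph{Ann. Statist.}, 32:2028--2043, 2004.

\bibitem[Wu and Ghosal(2008)]{WG08}
Y. Wu and S. Ghosal. Kullback Leibler property of kernel mixture priors in Bayesian density estimation. \emph{Electron. J. Stat.}, 2:298--331, 2008.

\end{thebibliography}
\end{document}
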